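# A High-order Tuner That Is Both Stable and Optimally Accelerated for General Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum speeds up the minimization of a fixed convex loss, but it can destabilize an estimator whose loss changes with time. Moreu and Annaswamy proved that a High-order Tuner (HT) with small gains is stable for every sequence of smooth convex losses with a common minimizer. We show that this stability can be combined with optimal acceleration, using gradients alone. Our HT has a growing gain and a reset test that never fires on a constant loss. It admits a Lyapunov function under arbitrary time variation. Its normalized loss gap exceeds $\epsilon$ at no more than $O(\min\{R^2/\epsilon,\ R\sqrt{(1+D)/\epsilon}\})$ iterations, where $R$ is the initial error and $D$ is the total relative drift of the gradients. The tuner does not know $R$, $D$ or the optimal values. We prove a matching lower bound, and an accelerated exponential rate under unknown strong convexity. We also find the exact stability threshold of the original HT, and show that no linear tuner is both uniformly stable and accelerated.

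## I. Introduction

Adaptive control and online learning require parameter estimates to be updated from a loss that changes at every iteration. The estimates must remain bounded however the loss varies. They should also converge quickly when it varies little. Normalized gradient descent meets the first requirement, and Nesterov's method meets the second when the loss is constant.

High-order tuners, which originate with Morse [2], have been studied as a way of meeting both. A discrete-time HT for linear regression was analyzed in [3], and under persistent excitation in [5]. Moreu and Annaswamy [1, Theorem 2] extended it to smooth convex losses. For gains $0<\beta<1$ and $0<\gamma\le\beta(2-\beta)/(8+\beta)$, they proved Lyapunov stability and summability of the normalized loss gaps. They left acceleration as a conjecture, supported by simulations with gains outside this range. The most general stability conditions we know of are those of Gibson et al. [4], for a variant with one gradient per step and time-varying gains. These conditions force $\gamma<2$, whereas Nesterov's method needs an unbounded gain. It is remarked in [4] that a stable accelerated method for arbitrary time-varying functions is likely impossible.

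This paper determines how much acceleration is compatible with stability. Our main result, Theorem 3, uses the same assumptions and the same two gradients per iteration as [1]. It replaces the summability of the loss gaps $f_k(\theta_{k+1})$ by

$$\sum_k\gamma_kf_k(\theta_{k+1})\le2\|\theta_0-\theta^*\|^2 .$$

The weight $\gamma_k\ge1$ grows linearly, and returns to $1$ only after the losses have drifted by a fixed amount. The guaranteed rate improves from $O(1/T)$ to $O((1+D)/T^2)$, which is optimal for every drift budget $D$ (Theorem 5). Theorem 4 is the strongly convex counterpart. The algorithm of [1] has to be modified to obtain these rates, as Theorems 1 and 2 show.

Several ingredients are borrowed. Between resets we use Nesterov's recursion and potential [7], with the extra damping that makes weighted loss sums finite [8]. Moving an anchor only along a verified separating half-space is the idea of Solodov and Svaiter [9]. The largest distance traveled serves as a proxy for the unknown initial error in [10]. Tests that monitor an accelerated method appear in nonconvex optimization [11], [12], and resets have been applied to continuous-time HTs for linear regression [6]. What we add is a gradient-only test that certifies stability for arbitrary losses, and a proof that only drift can trigger it.

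Section II states the problem. Section III treats smooth convex losses, first with prescribed gains and then with resets. Section IV treats strongly convex losses, and Section V gives the lower bound.

## II. Preliminaries

### A. Definitions

A function is $\bar L$-smooth if its gradient is $\bar L$-Lipschitz. If $f$ is convex and $1$-smooth and $g=\nabla f(x)$, then for all $u$,

$$f(x)-f(u)\le\langle g,x-u\rangle-\tfrac12\|g-\nabla f(u)\|^2,\tag{1}$$

$$\|g-\nabla f(u)\|^2\le\langle g-\nabla f(u),x-u\rangle,\tag{2}$$

$$f(x-g)-f(u)\le\langle g,x-u\rangle-\tfrac12\|g\|^2.\tag{3}$$

For (1) and (2), see [7, Theorem 2.1.5]. Inequality (3) combines convexity with $f(x-g)\le f(x)-\frac12\|g\|^2$.

**Definition 1.** Let $\chi(t)=t^2/2$ for $|t|\le1$ and $\chi(t)=|t|-1/2$ otherwise. For $h\ne0$, the Huber loss centered at $\theta^*$ is $H_h(\theta)=\|h\|^2\chi(\langle h,\theta-\theta^*\rangle/\|h\|^2)$.

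This loss is convex, $1$-smooth and minimized at $\theta^*$. Its gradient equals $h$ wherever $\langle h,\theta-\theta^*\rangle\ge\|h\|^2$.

### B. Problem Statement

As in [1], [4], the losses $L_k:\mathbb R^N\to\mathbb R$ are convex and $\bar L_k$-smooth, and share a minimizer $\theta^*$. A positive normalizing signal $\mathcal N_k\ge\bar L_k$ is available, for example the choice $1+\bar L_k$ of [1]. Put

$$f_k(\theta)=\frac{L_k(\theta)-L_k(\theta^*)}{\mathcal N_k},\qquad R=\|\theta_0-\theta^*\|.$$

Each $f_k$ is convex, $1$-smooth and nonnegative, with $f_k(\theta^*)=0$. We call any such sequence *admissible*. At iteration $k$ a tuner evaluates $\nabla f_k$ at no more than two points and reports $\theta_{k+1}$. It does not see the values of $f_k$.

**Definition 2.** Let $\delta_k$ be the least $\delta\in[0,1]$ such that

$$\|\nabla f_{k+1}(\theta)-\nabla f_k(\theta)\|\le\delta\|\nabla f_k(\theta)\|\quad\text{for all }\theta,$$

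and let $\delta_k=1$ if there is none. The *drift* of the first $T$ losses is $D_T=\sum_{k=0}^{T-2}\delta_k$.

This definition imposes no restriction on the losses. Every admissible sequence has $D_T\le T-1$, and an arbitrary switch costs at most $1$. Gradual change costs less. For example, the loss $\log(\alpha_ke^{\phi_k\theta}+\alpha_ke^{-\phi_k\theta})$ simulated in [1], with $\mathcal N_k=1+\phi_k^2$, has $\delta_k\le e^{2|\log(\phi_{k+1}/\phi_k)|}-1$, however its optimal value $\log2\alpha_k$ varies.

## III. Smooth Loss Functions

### A. Tuners with Prescribed Gains

We begin with the HT of [1, Algorithm 2].

> **Algorithm 1: HT with fixed gains**
>
> Given $\theta_0,\vartheta_0,\beta,\gamma$, for $k=0,1,\dots$:
>
> 1. $\bar\theta_k=\theta_k-\gamma\beta\nabla f_k(\theta_k)$
> 2. $\theta_{k+1}=(1-\beta)\bar\theta_k+\beta\vartheta_k$
> 3. $\vartheta_{k+1}=\vartheta_k-\gamma\nabla f_k(\theta_{k+1})$

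**Theorem 1.** *Let $0<\beta<1$ and*

$$\Gamma=\frac{2\beta}{2-3\beta+2\beta^2},\qquad p=\frac{1-\beta}{1-\beta+\beta^2}.$$

*(i) If $0<\gamma\le\Gamma$, then for every admissible sequence, $W_k=\|\vartheta_k-\theta^*\|^2+p\|\theta_k-\vartheta_k\|^2$ satisfies*

$$W_{k+1}-W_k\le-2\gamma(1-\gamma/\Gamma)f_k(\theta_{k+1}).$$

*(ii) If $\gamma>\Gamma$, there are initial conditions and an admissible sequence on $\mathbb R^2$, with $\mathcal N_k=1+\bar L_k$ constant, for which $\|\theta_k\|$ grows exponentially.*

*Proof.* Take $\theta^*=0$, $q=1-\beta$ and $\sigma=1-\beta q$. Then

$$p\sigma=q,\qquad\Gamma(2\sigma-\beta)=2\beta,\qquad\beta(2-\Gamma)=2\Gamma q^2.$$

(i) Set $s=\gamma/\Gamma$, $g=s\nabla f_k(\theta_k)$, $h=s\nabla f_k(\theta_{k+1})$, $e=g-h$, $\xi=\bar\theta_k-\vartheta_k$ and $v=\beta\xi-\Gamma qh$. The recursion gives

$$\vartheta_k=\theta_{k+1}-q\xi,\qquad\theta_k-\vartheta_k=\xi+\Gamma\beta g,$$

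$$\theta_{k+1}-\vartheta_{k+1}=q\xi+\Gamma h,\qquad\theta_k-\theta_{k+1}=\beta(\xi+\Gamma g).$$

We claim that

$$\begin{aligned}&W_{k+1}-W_k+2\Gamma\big(\langle h,\theta_{k+1}\rangle-\|h\|^2\big)+2\Gamma q\big(\langle e,\theta_k-\theta_{k+1}\rangle-\|e\|^2\big)\\&\qquad=-p\Big(\tfrac{1+q}{\beta}\|v\|^2+2\Gamma\beta q\langle v,e\rangle+2\Gamma q\|e\|^2\Big).\end{aligned}\tag{4}$$

Substitute $g=h+e$ on the left. The terms free of $e$ sum to

$$\tfrac{2\Gamma q}{\beta}\langle h,v\rangle-\tfrac p\beta\langle v,(1+q)v+2\Gamma\sigma h\rangle=-p\tfrac{1+q}\beta\|v\|^2.$$

The terms linear in $e$ sum to $2p\Gamma\beta\langle e,(\sigma-1)\xi+\Gamma(\sigma-\beta)h\rangle=-2p\Gamma\beta q\langle e,v\rangle$. The coefficient of $\|e\|^2$ is $-p\Gamma(2\sigma-\Gamma\beta(2\sigma-\beta))=-2p\Gamma q$. This proves (4).

Since $\Gamma\le2$, we have $(\Gamma\beta q)^2\le2\Gamma q(1+q)/\beta$, so the right side of (4) is nonpositive. By (2), the last bracket on the left is nonnegative. By (2) and convexity,

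$$\langle h,\theta_{k+1}\rangle-\|h\|^2\ge(1-s)\langle h,\theta_{k+1}\rangle\ge s(1-s)f_k(\theta_{k+1}).$$

Part (i) follows.

(ii) Choose $s<1$ with $\tilde\gamma=s\gamma>\Gamma$, and identify $\mathbb R^2$ with $\mathbb C$. For $\zeta\notin\{0,q,1\}$, put

$$Z=-\frac{\tilde\gamma}{\zeta-1},\qquad X=Z+\frac{\tilde\gamma\sigma}{\zeta-q}.$$

Then $\zeta Z=Z-\tilde\gamma$ and $\zeta X=q(X-\tilde\gamma\beta)+\beta Z$. Hence $\theta_k=X\zeta^k$, $\vartheta_k=Z\zeta^k$ solves the recursion if both gradients at iteration $k$ equal $s\zeta^k$. For $f_k=sH_{\zeta^k}$ this holds provided $\operatorname{Re}X\ge1$ and $\operatorname{Re}(\zeta X)\ge1$.

On the unit circle, $\operatorname{Re}Z=\tilde\gamma/2$. As $\zeta\to1$ along the circle, the two real parts therefore tend to $\tilde\gamma(\sigma/\beta\pm1/2)\ge\tilde\gamma/\Gamma>1$. Fix a point of the circle at which both exceed $1$, and increase its modulus slightly. Both inequalities persist, and now $|\zeta|>1$. Finally, $L_k=f_k/(1-s)$ has $1+\bar L_k=1/(1-s)$, as required. ∎

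**Remark 1.** The threshold $\Gamma$ is more than four times the bound of [1] for every $\beta$. The tuning $\gamma=1/\beta$ used in simulations there is unstable for every $\beta<2/3$. The free weight in $W_k$ follows [4], whose sufficient conditions lead to the same curve for the one-gradient variant. Theorem 1 adds the two-gradient recursion and necessity. Planar rotating counterexamples are used for the heavy-ball method in [13].

Neither a gain schedule nor a higher order removes this limitation. Call a tuner *linear* if it evaluates $\nabla f_k$ at a point $\xi_k$ and then at $\theta_{k+1}$, where each point is $\theta_0$ plus a linear combination of the gradients already received. The scalar coefficients may depend on time, but not on the losses, on $\theta_0$ or on $N$. This class includes Algorithm 1 and the tuner of [4] with prescribed gains, when all their states start at $\theta_0$.

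**Theorem 2.** *Suppose that a linear tuner keeps every $\xi_k$ and $\theta_{k+1}$ within distance $KR$ of $\theta_0$, for all admissible sequences in all dimensions. Then for each $T$ there is a constant admissible loss $f$ such that*

$$f(\theta_{k+1})\ge\frac{R^2}{4K(K+1)T+2}\quad\text{for all }k<T.$$

*Proof.* Take $f_j=0$ for $j\ne k$ and $f_k=\frac12\|\theta-\theta^*\|^2$. This shows that the coefficient of $\nabla f_k(\xi_k)$ in $\theta_{k+1}$ has modulus at most $K$.

Next let $e_0,\dots,e_{T-1}$ be orthonormal, $\theta_0=0$, $\theta^*=-(K+1)\sum_je_j$ and $f_k=H_{e_k}$. By induction, both gradients at iteration $k$ equal $e_k$, because $\langle e_k,\xi_k\rangle=0$ and $\langle e_k,\theta_{k+1}\rangle\ge-K$. Each point has norm at most $K(K+1)\sqrt T$. The sum of its coefficients is the sum of its coordinates, and so has modulus at most $S=K(K+1)T$.

Finally take any $\theta_0\ne\theta^*$ and $f=H_h$ with $h=(\theta_0-\theta^*)/(2S+1)$. By induction, every point in the first $T$ iterations is $\theta^*+th$ with $t\ge S+1$, and its gradient is $h$. Its loss is $(t-\frac12)\|h\|^2\ge R^2/(4S+2)$. ∎

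### B. A Stable and Accelerated Tuner

We now let the gain grow, and monitor the trajectory. In Algorithm 2 the variables $x,y,z,a$ play the roles of $\theta,\bar\theta,\vartheta,\gamma$, with $\beta=1/a$. The tuner also stores an anchor $c$, the value $w$ of $z$ that has been farthest from $c$, and a scalar $E$. The cap $M$ equals $\infty$ until Section IV.

> **Algorithm 2: HT with certified resets**
>
> INIT: set $y=z=w=c$, $E=0$, $n=0$.
>
> RESET: set $c\leftarrow(2c+z+w)/4$, then INIT.
>
> STEP($f$):
> - $a=1+n/40$, $\ x=(1-1/a)y+z/a$, $\ g=\nabla f(x)$
> - $E\leftarrow E+a(a-1)\big(\|x-g-y\|^2-\|x-y\|^2\big)$
> - $y\leftarrow x-g$, $\ z\leftarrow z-ag$, $\ n\leftarrow n+1$
> - if $\|z-c\|>\|w-c\|$, set $w\leftarrow z$
>
> Set $c=\theta_0$ and INIT. For $k=0,1,\dots$:
>
> 1. STEP($f_k$).
> 2. If $E>\frac14\|w-c\|^2$, *reject*: undo line 1, RESET, and STEP($f_k$).
> 3. Report $\theta_{k+1}=x$, and put $\gamma_k=a$.
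> 4. If $n=M$, RESET.

A step that is not undone is *accepted*. The first step after INIT has $a=1$ and $E=0$. Every accepted step therefore satisfies $E\le\frac14\|w-c\|^2$.

**Theorem 3.** *For every admissible sequence, Algorithm 2 has the following properties.*

*(i) Stability. Let $V_k$ be the value of $3\|c-\theta^*\|^2+\|z-\theta^*\|^2-E$ at the start of iteration $k$. Then*

$$\|c-\theta^*\|^2+\|z-\theta^*\|^2\le V_k\le4\|c-\theta^*\|^2,\qquad V_{k+1}-V_k\le-2\gamma_kf_k(\theta_{k+1}).$$

*Every estimate and every evaluation point lies within $\frac53R$ of $\theta^*$, and*

$$\sum_{k\ge0}\gamma_kf_k(\theta_{k+1})\le2R^2.\tag{5}$$

*In particular, $L_k(\theta_{k+1})-L_k(\theta^*)\to0$ if $\mathcal N_k$ is bounded. At most $100D_T$ of the first $T$ iterations contain a rejection. These statements hold for any $M$, even if $M$ is changed at resets.*

*(ii) Acceleration under drift. If $M=\infty$, then for all $T\ge1$ and $\epsilon>0$,*

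$$\#\{k<T:f_k(\theta_{k+1})\ge\epsilon\}\le\min\left\{\frac{2R^2}{\epsilon},\ R\sqrt{\frac{160(1+100D_T)}{\epsilon}}\right\}.\tag{6}$$

*Hence $\min_{k<T}f_k(\theta_{k+1})\le160(1+100D_T)R^2/T^2$.*

*(iii) Constant losses. If $M=\infty$ and $f_k\equiv f$, no reset occurs, $\gamma_k=1+k/40$, and $f(\theta_{k+1})\le5R^2/\gamma_{k-1}^2$ for all $k\ge1$.*

The proof uses an identity and three lemmas. A *run* consists of the accepted steps between two consecutive calls of INIT. Within a run, translate so that $c=0$, and number the steps, losses and drifts by $i=1,2,\dots$, with $y_0=z_0=0$. A rejected step that ends the run is given the next index. Define

$$a_i=1+\tfrac{i-1}{40},\qquad b_i=a_i(a_i-1),\qquad r_n=\max_{i\le n}\|z_i\|=\|w_n\|,$$

$$\lambda_i(u)=\langle g_i,x_i-u\rangle-\tfrac12\|g_i\|^2,\qquad\ell_n(u)=\sum_{i\le n}a_i\lambda_i(u).$$

The update of $E$ reads $E_n=-2\sum_{i\le n}b_i\lambda_i(y_{i-1})$. Since $z_{i-1}=x_i+(a_i-1)(x_i-y_{i-1})$ and $a_i^2=a_i+b_i$,

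$$\|z_i-u\|^2=\|z_{i-1}-u\|^2-2a_i\lambda_i(u)-2b_i\lambda_i(y_{i-1}).\tag{7}$$

Summing gives, for every $u$,

$$\|z_n-u\|^2+2\ell_n(u)=\|u\|^2+E_n.\tag{8}$$

By (1), $\lambda_i(\theta^*)\ge f_i(x_i)\ge0$. Also $y_i=(1-1/a_i)y_{i-1}+z_i/a_i$, so $y_i$ and $x_{i+1}$ lie in the convex hull of $z_0,\dots,z_i$.

The first lemma shows that passing the test certifies progress, whatever the losses are.

**Lemma 1.** *Suppose steps $1,\dots,n$ are accepted. Let $d=\|c-\theta^*\|$, $r=r_n$ and $c'=(2c+z_n+w_n)/4$. Then $r\le\frac83d$, $\|z_i-\theta^*\|\le\frac53d$ for $i\le n$, and*

$$4\|c'-\theta^*\|^2\le4d^2-2\ell_n(\theta^*)-r^2/8.\tag{9}$$

*Proof.* For $i\le n$ we have $E_i\le r^2/4$, so (8) gives

$$2\langle z_i,\theta^*\rangle\ge\|z_i\|^2+2\ell_i(\theta^*)-r^2/4.$$

At the index with $z_i=w_n$, this yields $2\langle w_n,\theta^*\rangle\ge\frac34r^2$, and hence $r\le\frac83d$. By (8), $\|z_i-\theta^*\|^2\le d^2+r^2/4\le\frac{25}9d^2$.

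Put $Q=\|z_n\|^2+r^2/2$. Adding the inequalities for $z_n$ and $w_n$ gives $2\langle z_n+w_n,\theta^*\rangle\ge Q+2\ell_n(\theta^*)$. By Cauchy–Schwarz, $\|z_n+w_n\|^2\le3Q$. Therefore

$$4\|c'-\theta^*\|^2=4d^2-2\langle z_n+w_n,\theta^*\rangle+\tfrac14\|z_n+w_n\|^2\le4d^2-2\ell_n(\theta^*)-Q/4.$$

Since $Q\ge r^2/2$, (9) follows. ∎

The second lemma converts drift of gradients into drift of loss differences.

**Lemma 2.** *Let $f,\tilde f$ be smooth and convex, with $\|\nabla\tilde f-\nabla f\|\le\delta\|\nabla f\|$ everywhere. Given $y$ and $u$, put $p=\nabla f(u)$ and $B=f(y)-f(u)-\langle p,y-u\rangle$. Then*

$$|(\tilde f-f)(y)-(\tilde f-f)(u)|\le\delta\big(2B+\sqrt2\,\|p\|\,\|y-u\|\big).$$

*Proof.* For $\sigma>0$, let

$$\psi(x)=f(x)-f(u)-\langle p,x-u\rangle+\tfrac\sigma2\|x-u\|^2.$$

This function is $\sigma$-strongly convex, with minimum $0$ at $u$. The flow $\dot x=-\nabla\psi(x)$ started at $y$ converges to $u$, and $\int_0^\infty\|\nabla\psi\|^2dt=\psi(y)$. Since $\|\nabla\psi\|^2\ge2\sigma\psi$, we have $\|\nabla\psi\|\le-\frac d{dt}\sqrt{2\psi/\sigma}$ while $\psi>0$. Thus $\int_0^\infty\|\nabla\psi\|\,dt\le\sqrt{2\psi(y)/\sigma}$.

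Monotonicity of $\nabla f$ gives $\|\nabla f(x)-p\|\le\|\nabla\psi(x)\|$. Integrating $\nabla(\tilde f-f)$ along the flow therefore bounds the left side of the claim by $\delta$ times

$$\psi(y)+\|p\|\sqrt{\frac{2\psi(y)}\sigma}\le2\psi(y)+\frac{\|p\|^2}{2\sigma}=2B+\sigma\|y-u\|^2+\frac{\|p\|^2}{2\sigma}.$$

Take the infimum over $\sigma$. ∎

The third lemma shows that only drift can cause a rejection.

**Lemma 3.** *If $D:=\sum_{i<n}\delta_i\le1/100$, then $E_n\le r_n^2/4$.*

*Proof.* Write $r=r_n$. If $r=0$, all gradients vanish and $E_n=0$. Otherwise let $u$ minimize $f_1$ over the ball $\|u\|\le2r$. Put $\Phi_i=f_i-f_i(u)$ and $p_i=\nabla f_i(u)$. Definition 2 gives

$$\|p_i-p_1\|\le(e^D-1)\|p_1\|\le\|p_1\|/4.$$

We claim that $\|p_i\|\,\|y-u\|\le\sqrt2\langle p_i,y-u\rangle$ whenever $\|y\|\le r$. If $p_1=0$, then every $p_i=0$. If $p_1\ne0$, then $\|u\|=2r$ and $p_1$ is a positive multiple of $-u$. The vector $y-u$ makes an angle of at most $30^\circ$ with $-u$, and $p_i$ makes an angle of at most $\arcsin\frac14<15^\circ$ with $-u$. The claim follows. Together with convexity and Lemma 2, it gives

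$$\Phi_i(y)\ge0\quad(i\le n),\qquad\Phi_{i+1}(y)\le(1+2\delta_i)\Phi_i(y)\quad(i<n)$$

for all $\|y\|\le r$.

All the $y_i$ lie in this ball. With $F_i=\Phi_i(y_i)\ge0$, inequality (3) yields

$$\lambda_i(u)\ge F_i,\qquad\lambda_{i+1}(y_i)\ge F_{i+1}-(1+2\delta_i)F_i.\tag{10}$$

The gains satisfy $b_1=0$, $b_{i+1}\le a_i^2$ and $b_{i+1}-b_i\le a_i/20$. Let $U_i=\|z_i-u\|^2+2a_i^2F_i$. By (7) and (10),

$$U_1\le\|u\|^2,\qquad U_{i+1}\le(1+2\delta_i)U_i.\tag{11}$$

Hence $a_i^2F_i\le2e^{2D}r^2$. Now insert (10) into the formula for $E_n$, sum by parts, and drop the term $-2b_nF_n$:

$$E_n\le2\sum_{i<n}(b_{i+1}-b_i)F_i+4\sum_{i<n}\delta_ib_{i+1}F_i\le\tfrac1{10}\ell_n(u)+8De^{2D}r^2.$$

By (8) and $\|z_n\|\le r$,

$$2\ell_n(u)\le4r\|z_n\|-\|z_n\|^2+E_n\le3r^2+E_n.$$

Since $8De^{2D}<0.082$, we obtain $0.95E_n\le0.232r^2$, and so $E_n\le r^2/4$. ∎

*Proof of Theorem 3.* (i) By (8), $V=4d^2-2\ell_n(\theta^*)\le4d^2$. The lower bound on $V$ follows from $E\le r^2/4\le\frac{16}9d^2$. An accepted step lowers $V$ by $2a_i\lambda_i(\theta^*)\ge2a_if_i(x_i)$. A reset replaces $V$ by $4\|c'-\theta^*\|^2$, which is no larger by (9). This proves the decrement inequality, and (5) follows from $V_0=4R^2$.

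By (9), the distance from the anchor to $\theta^*$ never increases. Every evaluation point, including a rejected one, is a convex combination of the anchor and accepted values of $z$. Lemma 1 therefore places it within $\frac53d\le\frac53R$ of $\theta^*$.

Suppose a run starts at iteration $k_0$ and is ended by a rejection at iteration $k_1$. Lemma 3 gives $\sum_{k_0\le k<k_1}\delta_k>1/100$. These index ranges are disjoint for different runs, which bounds the number of rejections.

(ii) The first $T$ iterations meet $J\le1+100D_T$ runs. Let $m$ be the left side of (6), and let $m_j$ of these iterations belong to run $j$. Since $a_i\ge i/40$, their gains sum to at least $\sum_jm_j^2/80\ge m^2/(80J)$. Their gains also sum to at least $m$. By (5), the sum is at most $2R^2/\epsilon$.

(iii) There is no reset because $D_T=0$. For a constant loss, (10) and (11) hold with $u=\theta^*$ and $\delta_i=0$. Thus $f(y_k)\le R^2/(2a_k^2)$, and $y_k,z_k$ lie within $R$ of $\theta^*$. Smoothness and $\|\nabla f\|^2\le2f$ give

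$$f(x_{k+1})\le2f(y_k)+\|x_{k+1}-y_k\|^2\le\frac{R^2}{a_k^2}+\frac{4R^2}{a_{k+1}^2}.$$

Here $x_{k+1}=\theta_{k+1}$ and $a_k=\gamma_{k-1}$. ∎

**Remark 2.** With $\vartheta_0=\theta_0$, Theorem 2 of [1] gives $\sum_kf_k(\theta_{k+1})\le R^2/(2\gamma)$ with $\gamma<1/8$. The bound (5) is stronger on every admissible sequence, even if all its weights are replaced by $1$.

**Remark 3.** The usual analysis of Nesterov's method compares the iterates with $\theta^*$, which produces quantities that the tuner cannot measure. Lemma 3 compares them with a minimizer over a ball of radius twice the distance traveled. This is why the test needs neither loss values nor a bound on $R$.

## IV. Smooth and Strongly Convex Loss Functions

We now assume that, for some unknown $\mu\in(0,1]$,

$$f_k(\theta)\ge\tfrac\mu2\|\theta-\theta^*\|^2\quad\text{for all }k\text{ and }\theta.\tag{12}$$

This holds whenever the normalized losses are $\mu$-strongly convex.

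We choose $M$ by doubling, in the spirit of restart schemes for a fixed objective [14], [15]. Start with $M=1$. Call a run *full* if it is ended by line 4. Let $\rho_0,\rho_1,\dots$ be the final values of $\|w-c\|$ in the full runs that use the current $M$. After the run with index $j$, double $M$ and start a new list if

$$\rho_j>11e^{-j/72}\rho_0.\tag{13}$$

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for every admissible sequence satisfying (12) and every $T\ge1$, Algorithm 2 with rule (13) satisfies*

$$\|\theta_T-\theta^*\|\le5R\exp\left(-\frac{c_0\,\mu T^2}{T\sqrt\mu+D_T}\right).\tag{14}$$

*Proof.* Consider a completed run of length $n$, with $r=r_n$. Let $d$ and $d'$ be the distances from its anchor and from the next anchor to $\theta^*$. Put $\nu=\min\{1,\mu n^2/80\}$. We have $\sum_ia_i\ge n^2/80$ and $\|x_i-\theta^*\|\ge d-r$, so (12) gives $2\ell_n(\theta^*)\ge\nu(d-r)_+^2$. Since $(d-r)_+^2+r^2/8\ge d^2/9$, inequality (9) yields

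$$d'\le e^{-\nu/72}d.\tag{15}$$

By (8), $2\ell_n(\theta^*)\le2rd+r^2/4$. If $r\le d/4$, it follows that $9\nu d^2\le33rd$. In either case, using Lemma 1 for the upper bound,

$$\nu d/4\le r\le8d/3.\tag{16}$$

If $\mu M^2\ge80$, every full run has $\nu=1$. Then (15) and (16) give $\rho_j\le\frac{32}3e^{-j/72}\rho_0$, so $M$ is never doubled again. Consequently $\mu M^2<320$ at all times, and every completed run has $\nu\ge\mu n^2/320$.

Let $\bar d$ be the anchor distance of the run that produces $\theta_T$, so that $\|\theta_T-\theta^*\|\le\frac53\bar d$. We may assume $\bar d>0$. Put $\Lambda=\log(R/\bar d)$. This run has length at most $\sqrt{320/\mu}$. We now bound the total length of the earlier runs, writing $C$ for absolute constants.

At most $100D_T$ of them ended in a rejection. By (15), their lengths satisfy $\sum n^2\le C\Lambda/\mu$. By Cauchy–Schwarz, their total length is at most $C\sqrt{D_T\Lambda/\mu}$.

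Let $P_M$ be the number of earlier full runs with cap $M$, and let $d_0,d_1,\dots$ be their anchor distances. If $P_M\ge2$, the run with index $j=P_M-2$ did not trigger (13). Hence (16) gives

$$\frac{\mu M^2}{1280}d_j\le\rho_j\le30e^{-j/72}d_0.$$

Since $\log(d_0/d_j)\le\Lambda$,

$$P_M\le2+72\Lambda+72\log\frac{38400}{\mu M^2}.$$

This also holds if $P_M<2$. Summing $MP_M$ over the powers of two below $\sqrt{320/\mu}$ gives at most $C(1+\Lambda)/\sqrt\mu$.

Altogether,

$$T\le C(1+\Lambda)/\sqrt\mu+C\sqrt{D_T\Lambda/\mu}.$$

One of the two terms is at least $T/2$. Hence $1+\Lambda\ge c_0\mu T^2/(T\sqrt\mu+D_T)$, and (14) follows from $\frac53e<5$. ∎

**Remark 4.** Theorem 3 of [1] gives an exponent of order $\mu T$ for constant regressors. Theorem 4 gives that order under arbitrary variation, and gives the accelerated order $T\sqrt\mu$ whenever $D_T\le T\sqrt\mu$. Thus Algorithm 2 has the acceleration that [1] conjectured for Algorithm 1, even if the loss is replaced every $1/\sqrt\mu$ iterations. Theorem 3(i) continues to apply if (12) fails.

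## V. Worst-Case Examples

We now show that the dependence on drift cannot be improved. The construction adapts the tridiagonal quadratics and the resisting oracle of [7], [16]. The case of a switch at every iteration is analogous to the lower bound of [17].

**Theorem 5.** *Let $J,m\ge1$ be integers, $T=Jm$, $N\ge6T+1$, $R>0$ and $0<\mu\le1/(48m^2)$. For every deterministic tuner there is an admissible sequence of $\mu$-strongly convex quadratics, with $\|\theta_0-\theta^*\|=R$ and at most $J-1$ switches, such that*

$$\|\theta_{k+1}-\theta^*\|^2\ge R^2e^{-96\mu T^2/J}\quad\text{for all }k<T.$$

*Proof.* Take $\theta_0=0$, and count each reported estimate as a third query. Divide time into $J$ blocks of $m$ iterations, each with $n=3m$ queries. Put $\omega^2=8(n+1)\mu\le1$ and $\tau=(1+n\omega^2)^{-1/2}$. Given orthonormal vectors $v_{j,i}$ ($1\le j\le J$, $1\le i\le n$) and $s_J$, define unit vectors recursively by

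$$s_{j-1}=\tau\Big(s_j+\omega\sum_{i=1}^nv_{j,i}\Big),$$

and let $\theta^*=Rs_0$.

In block $j$, write $t_0=0$, $t_i=\langle v_{j,i},\theta-\theta^*\rangle$ for $1\le i\le n$, and $t_{n+1}=\omega\langle s_j,\theta-\theta^*\rangle$. Let $\Pi_j$ project onto the orthogonal complement of $v_{j,1},\dots,v_{j,n},s_j$. The loss in this block is

$$f(\theta)=\tfrac18\Sigma+\tfrac12\|\Pi_j(\theta-\theta^*)\|^2,\qquad\Sigma=\sum_{i=0}^n(t_{i+1}-t_i)^2.$$

The last loss is kept after time $T$. Each loss is $1$-smooth, since $\Sigma\le4\sum_it_i^2$ and $\omega\le1$. Each is $\mu$-strongly convex, since $t_i^2\le i\Sigma$ gives

$$\sum_{i=1}^nt_i^2+\frac{t_{n+1}^2}{\omega^2}\le\Big(\frac{n(n+1)}2+\frac{n+1}{\omega^2}\Big)\Sigma\le\frac\Sigma{4\mu}.$$

Choose $v_{j,i}$ just after query $i$ of block $j$, orthogonal to all queries and vectors so far. Choose $s_J$ in the same way at the end. The dimension allows this.

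At query $i$ of block $j$ we then have $t_i=\dots=t_{n+1}=-\omega R\tau^j$. So $\nabla\Sigma$ depends only on vectors already chosen. The same holds for $\Pi_j\theta$, and for $\Pi_j\theta^*$, which involves only earlier blocks. Every answer is therefore consistent with the later choices.

All estimates are orthogonal to $s_J$. Their squared distance to $\theta^*$ is thus at least $R^2\tau^{2J}\ge R^2e^{-96\mu m^2J}$. ∎

**Corollary 1.** *Let $D\ge0$ and $Y=R^2/(522\epsilon)\ge1$. In sufficiently high dimension, every deterministic tuner has $f_k(\theta_{k+1})\ge\epsilon$ at no fewer than $\frac13\min\{Y,\sqrt{(1+D)Y}\}$ iterations, for some admissible sequence with initial error $R$ and total drift at most $D$.*

*Proof.* Apply Theorem 5 with $J=\lfloor\min\{1+D,Y\}\rfloor$, $m=\lfloor\sqrt{Y/J}\rfloor$ and $\mu=1/(96Jm^2)$. Each of the first $Jm$ losses is at least $R^2/(192eJm^2)\ge\epsilon$. Moreover $Jm\ge\frac12\sqrt{JY}$ and $J\ge\frac12\min\{1+D,Y\}$. ∎

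Thus (6) is optimal up to an absolute constant. Theorem 5 also matches the order of the exponent in (14) when the drift term dominates. Otherwise that exponent has order $T\sqrt\mu$, the classical limit for constant ill-conditioned losses [16].

## VI. Summary

A single high-order tuner can be stable for every sequence of smooth convex losses with a common minimizer and also attain the optimal rate for every drift budget. It needs only normalized gradients. No linear tuner has both properties, and no deterministic tuner accelerates in the worst case when the loss switches at every iteration. Optimality here is in terms of the drift of Definition 2, in high dimension, and up to absolute constants that we have not optimized. Weaker measures of variation, noisy gradients and moving minimizers are left for future work.
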